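\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\sC}{\mathscr C}
\newcommand{\BR}{\mathbb B_{\mathcal R}}
\newcommand{\fw}{\mathfrak w}
\newcommand{\one}{\mathbf 1}
\newcommand{\sx}{\mathsf x}
\newcommand{\sy}{\mathsf y}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.}}

\title{The Computational Price of Polynomial Tails in Structured,\\ High Dimensional Time Series.}
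\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the rows of a $p$-dimensional vector autoregression (VAR) are structured with respect to some norm. With sub-Gaussian innovations, convex optimization estimates them at the rate $W/\sqrt n$, where $W$ is a Gaussian width complexity. We determine what remains of this under polynomial tails. The statistical rate is unchanged, but the best rate attainable in polynomial time is
\[
\frac{W}{\sqrt n}+\frac Wn\sqrt{\frac p{\log p}} .
\]
This is sharp up to constants when $W$ is at least a power of $p$ and $n$ lies outside a window around $p$. Efficient estimation with a general penalty thus needs about $W\sqrt{p/\log p}$ observations, although $W^2$ suffice in principle.

The upper bound is attained by a weighted Huber estimator. It needs two moments, uses no mixing condition, and allows conditional heteroskedasticity. The lower bound holds with any fixed number of moments and for every polynomial time algorithm, including those that inspect the code of the penalty. It assumes indistinguishability obfuscation and an injective pseudorandom generator. The main tools are a martingale inequality and a theorem on hiding a random halfspace inside a program.
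\end{abstract}

\section{Introduction}

Penalized estimators can fit an autoregression to more series than there are time points, as long as some norm expresses the structure of the coefficients. We work with the stochastic regression
\begin{gather}\label{model}
y_t=x_t^\top\beta^*+\epsilon_t,\qquad x_t=Ax_{t-1}+\xi_t\in\R^p,\qquad t=1,\dots,n,\quad x_0=0 .
\end{gather}
The choice $y_t=x_{t+1,j}$, $\epsilon_t=\xi_{t+1,j}$ makes $\beta^*$ the $j$th row of the transition matrix of a VAR(1) process. A norm $\cR$ and a parameter $\beta^*$ have a complexity $W$, defined in Section \ref{penalty}. For the $\ell_1$ norm and an $s$-sparse parameter, one may take $W\asymp\sqrt{s\log p}$. With sub-Gaussian data, one convex program achieves the error $W/\sqrt n$, whatever the norm (Chandrasekaran et al., 2012; Banerjee et al., 2014; Melnyk and Banerjee, 2016).

Halder and Michailidis (2022) set out to extend this principle to polynomial tails and heteroskedastic noise. They combine the Huber loss with Mallows weights, which shrink each predictor to a radius $b$, and state an error bound of order $bW/(\alpha_{RE}\sqrt n)$. However, the restricted eigenvalue $\alpha_{RE}$ depends on the dimension. Their weighted Gram matrix has trace at most $b^2$, so $\alpha_{RE}\le\min\{1,b^2/p\}$ for predictors with identity covariance. For every $b$, the bound is therefore of order at least $W\sqrt{p/n}$, and the question remains open when $p\gg n$.

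Other work answers parts of it. Truncation methods tailored to sparse or low rank structure are efficient and accurate (Wei, 2018; Wang and Tsay, 2023). General norms can be handled when the design is elliptical (Goldstein et al., 2018). For general heavy tailed designs, the usual analysis breaks down: basis pursuit can fail (Lecu\'e and Mendelson, 2017), and small Gaussian width does not imply a restricted eigenvalue condition (Fu et al., 2026; Zhao, 2026). These counterexamples do not rule out other estimators. Indeed, Bartl and Mendelson (2025) recover Gaussian rates for convex classes from iid heavy tailed data, by a procedure which they note is not computationally feasible. What is missing is the best rate of a \emph{feasible} procedure that accepts a general norm.

Our contributions are as follows.
\begin{enumerate}
\item We prove that, under standard cryptographic assumptions, no polynomial time estimator beats the rate $\min\{1,W\sqrt{p/\log p}/n\}$. The estimator is given a complete program for the penalty and its proximal map. Unlike in the known gaps for robust sparse estimation (Diakonikolas et al., 2017; Brennan and Bresler, 2020), the data contain no contamination.
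\item We show that a weighted Huber estimator matches this bound, including the logarithm, for every norm and for dependent, heteroskedastic data with two moments.
\item We show that an inefficient estimator attains $W/\sqrt n$ on the same class of processes. The extra term is therefore purely computational.
\end{enumerate}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\odot$ for the entrywise product, and $g$ for a standard Gaussian vector. A norm $\cR$ has unit ball $\BR$, dual norm $\cR^*$, and proximal map $\prox_{\mu\cR}(v)=\arg\min_\beta\{\frac12\|\beta-v\|^2+\mu\cR(\beta)\}$. Given a filtration, $\E_t$ and $\PP_t$ denote regular conditional expectation and probability given $\cF_t$. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$. Rounding every entry of $v$ down to a multiple of $2^{-p}$ gives $[v]$.

Two constants $K\ge12$ and $\gamma\in(0,1/2)$ are fixed throughout, and $\theta=1+1/K$. The constants $c,C$ may depend on them, and on the moment order $q$ where it appears. We take $W\ge1$ and $p$ sufficiently large. Limits are as $p\to\infty$.

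\section{The Framework: Preliminaries.}

\subsection{Notions Related to the Loss Function.}

Let $\ell$ be the Huber loss with cut-off $2K$, so that $\ell'$ clips its argument to $[-2K,2K]$. Put $b^2=32K^5p$. Let $\fw_t\in\{0,1\}$ be any function of $x_1,\dots,x_t$ such that
\begin{gather}\label{weights}
\fw_t=1\ \text{ if }\max_{0\le k<t}\theta^{-k}\|x_{t-k}\|\le b,\qquad
\fw_t=0\ \text{ if }\max_{0\le k<t}\theta^{-k}\|x_{t-k}\|>2b .
\end{gather}
These are Mallows weights with a fading memory, in the spirit of the self-weights of Ling (2007). The slack between $b$ and $2b$ lets them be computed from rounded data. Our objective is
\begin{gather}\label{objective}
\mathcal J(\beta)=\cL_n(\beta)+\lambda\cR(\beta),\qquad \cL_n(\beta)=\frac1n\sum_{t=1}^n\fw_t\,\ell(y_t-x_t^\top\beta).
\end{gather}

\subsection{Notions Related to the Penalty.}\label{penalty}

The Gaussian width of a set is $w(\mathscr T)=\E\sup_{v\in\mathscr T}g^\top v$. The error cone at $\beta$ and its compatibility constant are
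\[
\sC(\beta)=\operatorname{cone}\{v:\cR(\beta+v)\le\cR(\beta)+\cR(v)/2\},\qquad
\Phi_\cR(\sC)=\sup_{v\in\sC\setminus\{0\}}\frac{\cR(v)}{\|v\|}.
\]

\begin{definition}[Complexity]
The pair $(\cR,\beta)$ has \emph{complexity at most $W$} if $w(\BR)\le1$ and $\Phi_\cR(\sC(\beta))\le W$.
\end{definition}

The first condition only fixes the scale of $\cR$. Thus $W$ bounds the product $w(\BR)\Phi_\cR(\sC)$ used by Halder and Michailidis (2022). The radius $\overline\Phi=\sup_{v\in\BR}\|v\|$ is then at most $\sqrt{\pi/2}$.

\subsection{Notions Related to Computation.}

\begin{definition}[Programs and efficient estimators]
A \emph{program} for $\cR$ is a Boolean circuit with input $(v,\mu)\in\R^p\times(0,\infty)$, whose entries are multiples of $2^{-p}$ of absolute value at most $2^p$. It returns $\cR(v)$, $\cR^*(v)$ and $\prox_{\mu\cR}(v)$, each entry to within $2^{-p}$. A \emph{polynomial time estimator} is a randomized polynomial time algorithm whose input consists of $W$, the rounded data $([x_t],[y_t])_{t\le n}$, and the full description of a program for $\cR$.
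\end{definition}

Two sequences of random strings indexed by $p$ are \emph{indistinguishable}, written $\approx$, if the acceptance probabilities of every polynomial size circuit family differ on them by $p^{-\omega(1)}$. Only the computational lower bound uses the next assumption.

\medskip\noindent\textbf{Assumption (C).}
(i) There is an \emph{indistinguishability obfuscator} $\cO$ (Barak et al., 2001). This is a randomized polynomial time algorithm, with security parameter $p$, that turns a circuit into another circuit computing the same function. It satisfies $\cO(F)\approx\cO(F')$ whenever $F$ and $F'$ have the same polynomial size and compute the same function.
(ii) There is an injective \emph{pseudorandom generator}: a polynomial time injection $G:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ whose output on a uniform seed is indistinguishable from a uniform string as $\kappa\to\infty$.

\medskip
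Jain et al.\ (2021) construct (i) from well studied hardness assumptions, and (ii) follows from the existence of one-way permutations. By definition, $\cO$ only hides the difference between circuits computing the \emph{same} function. We show that it also hides differences confined to a random halfspace of small measure.

\begin{proposition}[Hiding a random halfspace]\label{hide}
Assume (C). Let $d\le p$, and let $T$ be a power of two with $T^2\ge p^\gamma d$. Let $F,F_0,Y$ be circuits of size at most $p^{c}$, where $Y(\sx)$ is a list of rational vectors in $[-1,1]^d$. Suppose that for every input $\sx$ and every $r\in\{\pm1\}^d$,
\begin{gather}\label{differ}
F(\sx,r)\ne F_0(\sx)\quad\Longrightarrow\quad \sy^\top r>T\ \text{ for some }\sy\in Y(\sx).
\end{gather}
There is $c'=c'(c,\gamma)$ such that, if the circuits are padded to any common polynomial size at least $p^{c'}$, then $\cO(F(\cdot,r))\approx\cO(F_0)$ for uniformly random $r$.
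\end{proposition}

\begin{remark}
The proof uses the code-offset construction (Juels and Wattenberg, 1999; Dodis and Smith, 2005) and the generator argument of Sahai and Waters (2014). Zhandry (2019) proved an analogous statement for hidden subspaces. A direct code-offset argument would need binary codes of length close to $\varepsilon^{-2}$ that can be list decoded from correlation $\varepsilon$ in time polynomial in $1/\varepsilon$. The codes we know of need length $\varepsilon^{-3}$ or more (Guruswami and Rudra, 2011). We avoid this obstacle by an induction that inserts a secret scrambling of the coordinates, as in Lipton (1994), without the insertion being detectable.
\end{remark}

\subsection{Notions Related to Temporal Dependence: A Concentration Inequality.}

\begin{proposition}\label{conc}
Let $h_t\ge0$ be bounded and adapted, with $h_t=0$ unless $1\le t\le n$. Let $\mathcal E$ be an event on which $\sum h_t^2\le\Lambda$ and $\sum\E_{t-1}h_t^2\le\Gamma$. Let $U_t$ be adapted, with $|U_t|\le h_{t-k}$ for a fixed lag $k\ge0$, and put $M=\sum_t(U_t-\E_{t-1}U_t)$. Then for all $L\ge1$ and $s\in\R$,
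\[
\E\big[\one_{\mathcal E}\,e^{sM}\big]\le\exp\{16s^2(\Lambda/L+e^L\Gamma)\}.
\]
In particular, $\|\one_{\mathcal E}M\|_{\psi_2}\le C\sqrt{\Lambda/L+e^L\Gamma}$ with an absolute constant $C$.
\end{proposition}

For $k=0$ this belongs to the family of inequalities that weight the two quadratic variations of a martingale (Delyon, 2009; Bercu and Touati, 2019). We use it with $L\asymp\log p$, which gives the logarithm in the rate. It takes the place of mixing, drift and minorization conditions.

\section{Why Should Heavy Tails Cost Computation?}

This section is an informal guide to the lower bound. A random vector can have sub-Gaussian moments up to a fixed order and still take only polynomially many values, each of length $\sqrt p$. Divide these values by $\sqrt{p\log p}$ and make them vertices of $\BR$. The Gaussian width stays bounded. Now add the vertices $\pm u/W$, where $u$ is a random unit vector, and let $\beta^*=\delta u$.

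The data move the posterior mean of $u$ by roughly $(\delta/p)\sum_ty_tx_t$. The first group of vertices represents this vector at a cost of about $\delta n\sqrt{\log p/p}$. If this cost is well below $W$, the data suggest no input on which the penalty depends on $u$. Such inputs exist, but they are correlated with a random vector that the data say nothing about. By Proposition \ref{hide}, reading the program does not help to find them. On the other hand, a good estimate of $\beta^*$ would produce one. Hence efficient estimation should require $\delta\gtrsim W\sqrt{p/\log p}/n$.

\section{The Main Result.}

In \eqref{model}, let $\xi_t$ be $\cF_t$-measurable and let $\epsilon_t$ be $\cF_{t+1}$-measurable. We impose the following conditions.
\begin{enumerate}
\item[A1.] \textbf{Stability.} $\sum_{k\ge0}\theta^k\|A^k\|\le K$.
\item[A2.] \textbf{Symmetric noise.} The conditional law of $\epsilon_t$ given $\cF_t$ is symmetric.
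\item[A3.] \textbf{Two moments and excitation.} On an event $\Omega$, for every unit vector $v$,
\[
\sum_{t=1}^n\E_{t-1}(\xi_t^\top v)^2\le Kn,\qquad
\sum_{t=1}^n\PP_{t-1}\big(|x_t^\top v|\ge1/K,\ |\epsilon_t|\le K\big)\ge n/K .
\]
\end{enumerate}
An \emph{admissible instance} consists of such a process with $\PP(\Omega)\ge0.99$ and $\|\beta^*\|\le1$, a norm $\cR$ such that $(\cR,\beta^*)$ has complexity at most $W$, and a program for $\cR$. An estimator \emph{has rate $\rho_p$} if $\|\hat\beta-\beta^*\|\le C\rho_p$ with probability at least $0.9$ on every admissible instance, for all large $p$.

\begin{proposition}[The two optimal rates]\label{main}
Let $p^\gamma\le W\le\sqrt p$. Suppose that either $n\le p^{1-\gamma}$ or $p\log p\le n\le p^{1/\gamma}$. Up to constant factors, the optimal rate over all estimators is $\min\{1,W/\sqrt n\}$. Under (C), the optimal rate over polynomial time estimators is
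\[
\min\left\{1,\ \frac W{\sqrt n}+\frac Wn\sqrt{\frac p{\log p}}\right\}.
\]
\end{proposition}

This combines the next three propositions. Define
\[
V=p/\log p\quad\text{if }n\le p^{1-\gamma},\qquad V=n+p\log p\quad\text{otherwise}.
\]

\begin{proposition}[Efficient estimation with any norm]\label{upper}
Assume A1--A3, and let $(\cR,\beta^*)$ have complexity at most $W$. Let $z\ge1$, and suppose that
\[
\lambda\ge C(1+z\overline\Phi)\frac{\sqrt V}{n},\qquad \rho:=13K^3\lambda W\le1 .
\]
With probability at least $\PP(\Omega)-p^{-2}-e^{-n/(16K^2)}-4e^{-z^2}$, every $\hat\beta$ with $\mathcal J(\hat\beta)\le\mathcal J(\beta^*)+\lambda\rho/8$ satisfies $\|\hat\beta-\beta^*\|\le\rho$. If $\|\beta^*\|\le1$, then $O(np)$ proximal gradient steps find such a $\hat\beta$. Consequently, for $n\le p^{1/\gamma}$ a polynomial time estimator has rate $\min\{1,W\sqrt V/n\}$.
\end{proposition}

\begin{proposition}[No efficient estimator does better]\label{lower}
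Assume (C). Let $q\ge4$ be even, $p^\gamma\le W\le\sqrt p$ and $n\le p$. There are constants $c,C>0$, and a symmetric law for $\xi\in\R^p$ with identity covariance and $\E|\xi^\top v|^q\le\E|g^\top v|^q$ for all $v$, with the following property. For every polynomial time estimator there are admissible instances on which
\[
\PP\left(\|\hat\beta-\beta^*\|\le c\min\Big\{1,\frac Wn\sqrt{\frac p{\log p}}\Big\}\right)\longrightarrow0 .
\]
In these instances the process is a VAR with iid innovations distributed as $\xi$, the parameter $\beta^*$ is a row of $A$, and the program has size at most $p^C$. For estimators that only evaluate the program, without reading it, (C) is not needed.
\end{proposition}

\begin{proposition}[The statistical rate]\label{stat}
Some estimator that knows $\cR$ has rate $\min\{1,W/\sqrt n\}$. For $p^\gamma\le W\le\sqrt p$, no estimator has a rate of smaller order.
\end{proposition}

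To deduce Proposition \ref{main}, note that its second term dominates when $n\le p^{1-\gamma}$, while its first term dominates and $V\le2n$ when $n\ge p\log p$.

\begin{remark}
The three propositions also apply when $p^{1-\gamma}<n<p\log p$. There they determine the polynomial time rate up to a factor $\log p$.
\end{remark}

\begin{remark}
The upper bound uses two moments, and the lower bound allows $q$ of them. So the tail index affects only the constant in the rate. The innovation law in Proposition \ref{lower} is fixed in advance, so knowing it does not help.
\end{remark}

\section{Examples.}

\begin{example}[VAR models with iid innovations]\label{ex1}
Let the $\xi_t$ be iid and symmetric with identity covariance. Suppose that $\PP(|\xi_t^\top v|\ge\kappa_0)\ge\kappa_0$ for all unit $v$. Symmetry gives $\PP_{t-1}(|x_t^\top v|\ge\kappa_0)\ge\kappa_0/2$, and Chebyshev's inequality gives $\PP_{t-1}(|\epsilon_t|>K)\le K^{-2}$. Hence A3 holds surely for every row once $K\ge4/\kappa_0$. Suppose A1 holds and all rows have complexity at most $W$. Taking $z^2=2\log p$ in Proposition \ref{upper} gives, with probability $1-O(1/p)$,
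\[
\max_{j\le p}\|\hat A_{j\cdot}-A_{j\cdot}\|\le C\big(1+\overline\Phi\sqrt{\log p}\big)\,W\sqrt V/n ,
\]
provided that the right side is at most one.
\end{example}

\begin{example}[VAR models with heteroskedastic noise]
Let $\xi_t=\Sigma_t\eta_t$, where $\eta_t$ is independent of $\cF_{t-1}$ and has a law as in Example \ref{ex1}. Let $\Sigma_t$ be any $\cF_{t-1}$-measurable matrix with $\Sigma_t\Sigma_t^\top\succeq I$ and $\E\|\Sigma_t\|^2\le H$. By Markov's inequality, with probability at least $0.99$,
\[
\sum_t\|\Sigma_t\|^2\le200Hn,\qquad \sum_t\PP_{t-1}(|\epsilon_t|>K)\le200Hn/K^2 .
\]
So A2 and A3 hold with $K$ depending only on $H$ and $\kappa_0$. This covers ARCH, BEKK and multivariate GARCH errors whenever they satisfy these two bounds on $\Sigma_t$. Halder and Michailidis (2022) single out the last of these as hard to treat by drift and minorization.
\end{example}

\begin{example}[The size of the gap]
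Let $W^2=p^{0.1}$ and ask for a small constant error. With Gaussian innovations, a convex program succeeds with $n\asymp p^{0.1}$. If only the first hundred moments are controlled, the same $n$ still suffices in principle. Under (C), a polynomial time method needs $n\asymp p^{0.55}/\sqrt{\log p}$.
\end{example}

\section{Discussion}

The light tailed theory offers arbitrary norms, Gaussian width rates and efficient computation together. Under (C), one of the three must be given up when the tails are polynomial. If the first and the last are kept, then Huber regression with Mallows-type weights is rate optimal.

The lower bound is a worst case statement over norms given by programs. It does not apply to a particular norm such as $\ell_1$, for which tailored methods do better. Three questions remain. One is the logarithmic gap for $n$ near $p$. Another is the extension to higher order autoregressions, where excitation takes several steps. The last is whether the gap persists when the coordinates of the innovations are fully independent, rather than $q$-wise independent as in our construction.

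\appendix
\section{Quoted Results.}

\begin{enumerate}
\item[(Q1)] \emph{Matrix Bennett inequality} (Tropp, 2011, Theorem 3.1, with $(1+u)\log(1+u)-u\ge u\log(u/e)$). Let $X_t$ be symmetric $p\times p$ martingale differences with $\lambda_{\max}(X_t)\le R$. Then
\[
\PP\Big(\lambda_{\max}\big(\textstyle\sum X_t\big)\ge s,\ \big\|\sum\E_{t-1}X_t^2\big\|\le\sigma^2\Big)\le p\,\big(e\sigma^2/(Rs)\big)^{s/R}.
\]
\item[(Q2)] \emph{Talagrand's comparison inequality} (Vershynin, 2018, Section 8.6). Let $X_0=0$ and $\|X_v-X_{v'}\|_{\psi_2}\le\sigma\|v-v'\|$ on $\mathscr T\cup\{0\}$. For $z\ge1$, with probability at least $1-2e^{-z^2}$, we have $\sup_{\mathscr T}|X_v|\le C\sigma\big(w(\mathscr T)+z\sup_{\mathscr T}\|v\|\big)$.
\item[(Q3)] \emph{Proximal gradient descent} (sum Lemma 2.3 of Beck and Teboulle, 2009, over the iterations). If $\nabla\cL_n$ is $D$-Lipschitz, the iterates with step $1/D$ started at $0$ satisfy $\mathcal J(\beta^k)-\mathcal J(\beta)\le D\|\beta\|^2/(2k)$ for every $\beta$.
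\item[(Q4)] Rational linear and convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1980). The roots of a polynomial over a field with $2^j$ elements can be found deterministically in time polynomial in $j$ and the degree (Berlekamp, 1970).
\end{enumerate}

\section{Proofs of the Propositions.}

\subsection{Proof of Proposition \ref{hide}.}

Since distinguishers are circuits, we may fix auxiliary randomness at its worst value, and we may chain polynomially many indistinguishable changes.

Let $a$ be the largest power of two not exceeding $p^{\gamma/40}$. We prove by induction on $j$ that the claim holds whenever $d\le p^\gamma a^{12j}$. A value of $j$ depending only on $\gamma$ covers all $d\le p$, so all the circuits below have size bounded by one polynomial.

If $d\le p^\gamma$, then $T\ge d$. By \eqref{differ} the two circuits compute the same function, and (C)(i) applies. Now let $d>p^\gamma$, and put
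\[
t=a^3,\qquad B=a^{16},\qquad T'=\frac{T}{4t^2},\qquad T_0=\frac{T}{2B}.
\]

\step1 \emph{Insert a secret scrambling.} Split $\{1,\dots,d\}$ into $a^{13}$ nonempty blocks, each of size at most $2d/a^{13}$. Let $l=\log_2t$, and draw independent uniform vectors $\pi^1,\dots,\pi^l\in\{\pm1\}^d$. The sign pattern $(\pi^1_i,\dots,\pi^l_i)$ divides each block into $t$ possibly empty cells. There are $B$ cells in all.

For a block $I$ and $k\le l$, say that \emph{alarm $(I,k)$} sounds at $\sx$ if
\[
\Big|\sum_{i\in I}\sy_ir_i\prod_{k'\in J}\pi_i^{k'}\Big|>T'
\]
for some $\sy\in Y(\sx)$ and some set $J\subseteq\{1,\dots,k\}$ containing $k$. Let $F'(\sx,r)$ return $F_0(\sx)$ if any alarm sounds, and $F(\sx,r)$ otherwise.

We pass from $F$ to $F'$ by installing the alarms one at a time, in increasing order of $k$. When $(I,k)$ is installed, fix $r$ and all the signs except $\pi^k_I=(\pi_i^k)_{i\in I}$. The old circuit does not depend on $\pi_I^k$. The new circuit differs from it only when $\pi^k_I$ has inner product greater than $T'$ with a vector from a list in $[-1,1]^I$. This list is computable without $\pi_I^k$. For $a\ge32$,
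\[
|I|\le d/a^{12},\qquad \frac{T'^2}{|I|}\ge\frac{T^2}{16a^{12}}\cdot\frac{a^{13}}{2d}\ge p^\gamma .
\]
The induction hypothesis therefore applies to each installation, and $\cO(F(\cdot,r))\approx\cO(F'(\cdot,r))$. From now on, fix $\pi^1,\dots,\pi^l$.

\step2 \emph{The correlation is now spread out.} We claim that if $F'(\sx,r)\ne F_0(\sx)$, then for some $\sy\in Y(\sx)$,
\begin{gather}\label{spread}
\sum_{i\in\text{cell}}\sy_ir_i\ge T_0\quad\text{for at least $t$ cells}.
\end{gather}
Indeed, no alarm sounds, and $\sy^\top r>T$ for some $\sy\in Y(\sx)$. Call a block large if the sum of $\sy_ir_i$ over it is at least $T/(2a^{13})$. Each large block contains a cell with sum at least $T_0$. So we are done if there are $t$ large blocks.

The large blocks together contribute more than $T/2$. If there are fewer than $t$ of them, one has sum greater than $T/(2t)$. Within that block, the indicator of a cell is $t^{-1}\prod_k(1\pm\pi_i^k)$. Expand the product and use that no alarm sounds. Each of the $t$ cells of the block then has sum at least $T/(2t^2)-T'=T'\ge T_0$.

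\step3 \emph{An inner code.} Index the cells by the field $\mathbb F$ with $B$ elements. Let $m$ be the least integer with $a^m>Bp$; it is bounded in terms of $\gamma$. There is a map $\mathsf c:\mathbb F^m\to\{\pm1\}^d$ such that, for every $v\in[-1,1]^d$, fewer than $d$ labels $\sigma\in\mathbb F^m$ have $v^\top\mathsf c(\sigma)\ge T_0$.

To see this, choose $\mathsf c$ uniformly at random. A violation yields $d$ distinct labels and a sign vector $v$ with $\sum_\sigma v^\top\mathsf c(\sigma)\ge dT_0$. By Hoeffding's inequality and a union bound, this has probability at most $(2B^m)^de^{-T_0^2/2}$. That is less than one, because $T_0^2\ge p^{\gamma/5}d/4$. The table of $\mathsf c$ has polynomial size.

\step4 \emph{An outer code.} We use the code of Parvaresh and Vardy (2005), decoded as in Guruswami et al.\ (2009). A \emph{key} is a polynomial $f\in\mathbb F[X]$ of degree less than $a$. Fix an irreducible polynomial $P$ of degree $a$, and set $f_k=f^{a^k}\bmod P$. Give cell $e\in\mathbb F$ the label $(f_0(e),\dots,f_{m-1}(e))$. Let $\mathsf C(f)\in\{\pm1\}^d$ agree on each cell with the inner codeword of that cell's label.

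Given $v\in[-1,1]^d$, a polynomial size circuit can produce a list containing every key $f$ such that $\sum_{i\in\text{cell}}v_i\mathsf C(f)_i\ge T_0$ for at least $t$ cells. First, for each cell, list the labels $\sigma$ with $\sum_{i\in\text{cell}}v_i\mathsf c(\sigma)_i\ge T_0$. By Step 3 there are fewer than $Bd<a^m$ labels in total. Linear algebra gives a nonzero polynomial $Q$ in $m$ variables, of degree less than $a$ in each, that vanishes on all of them.

For a key as above, $Q(f_0(X),\dots,f_{m-1}(X))$ has at least $t$ roots and degree at most $ma^2<t$. It is therefore zero. Reducing modulo $P$ shows that $f$ is a root of $Q(Z,Z^a,\dots,Z^{a^{m-1}})$ in the field $\mathbb F[X]/P$. Distinct monomials of $Q$ give distinct powers of $Z$, so this polynomial is nonzero. Its degree is less than $a^m$, and (Q4) finds its roots.

\step5 \emph{Remove $r$.} Write $r=h\odot\mathsf C(f)$, where $h\in\{\pm1\}^d$ and the key $f$ are independent and uniform. Then $r$ is uniform. View $f$ as a string of $\kappa=a\log_2B$ bits. For $\tau\in\{0,1\}^{2\kappa}$, define a circuit $D_{h,\tau}$ as follows.
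\begin{quote}
On input $\sx$, apply the decoder of Step 4 to $\sy\odot h$ for each $\sy\in Y(\sx)$. If a listed key $f'$ has $G(f')=\tau$, return $F'(\sx,h\odot\mathsf C(f'))$. Otherwise return $F_0(\sx)$.
\end{quote}
Let $\tau=G(f)$. By injectivity, only $f'=f$ can pass the check. By \eqref{spread}, $f$ is listed whenever $F'(\sx,r)\ne F_0(\sx)$. Hence $D_{h,G(f)}$ and $F'(\cdot,r)$ compute the same function, and their obfuscations are indistinguishable.

The description of $D_{h,G(f)}$ involves $f$ only through $G(f)$. Since $\kappa$ is at least a fixed power of $p$, (C)(ii) lets us replace $G(f)$ by a uniform $\tau$. With probability $1-2^{-\kappa}$, this $\tau$ lies outside the range of $G$, and then $D_{h,\tau}$ computes $F_0$. One more use of (C)(i) completes the induction. \qed

\subsection{Proof of Proposition \ref{conc}.}

Put $\mathsf V=\Lambda/L+e^L\Gamma$. For all real $x$,
\begin{gather}\label{elem}
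e^{x-x^2/L}\le1+x+e^Lx^2 .
\end{gather}
For $x\le L$ this follows from Taylor's formula, and for $x>L$ the left side is at most one.

\step1 \emph{The case $k=0$.} By \eqref{elem} at $x=sU_t$, the variables
\[
\exp\{s(U_t-\E_{t-1}U_t)-s^2h_t^2/L-s^2e^L\E_{t-1}h_t^2\}
\]
have conditional mean at most one. Their product has mean at most one. Restricting it to $\mathcal E$ gives $\E[\one_{\mathcal E}e^{sM}]\le e^{s^2\mathsf V}$.

\step2 \emph{The case $k\ge1$.} Let $\phi(x)=\min\{x,x^2\}$ for $x\ge0$, and put $H=\sum_t\phi(4|s|h_t)$. The variable $2s(U_t-\E_{t-1}U_t)$ has the predictable bound $4|s|h_{t-k}$. This bound and Hoeffding's lemma show that its conditional exponential moment is at most $e^{\phi(4|s|h_{t-k})}$. Hence $\E e^{2sM-H}\le1$.

Next, \eqref{elem} at $\phi(x)$ gives $e^{\phi(x)-x^2/L}\le1+2e^Lx^2$. Arguing as in Step 1, we get $\E[\one_{\mathcal E}e^H]\le e^{32s^2\mathsf V}$. The Cauchy--Schwarz inequality combines the two bounds. \qed

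\subsection{Proof of Proposition \ref{upper}.}

The outline, with a deviation condition and a local restricted eigenvalue condition, follows Loh (2017) and Halder and Michailidis (2022). The two conditions are verified differently.

\step1 \emph{An envelope for the weighted predictors.} Let $\bar\xi_t=\xi_t\min\{1,2Kb/\|\xi_t\|\}$. If $\fw_t=1$, then \eqref{weights} and A1 give
\[
\|\xi_{t-k}\|\le\|x_{t-k}\|+\|A\|\|x_{t-k-1}\|\le2b\theta^k(1+\theta\|A\|)\le2Kb\theta^k .
\]
Since $x_t=\sum_{k<t}A^k\xi_{t-k}$, it follows that for all $v$,
\begin{gather}\label{envelope}
\fw_t|x_t^\top v|\le\sum_{k=0}^{t-1}\theta^k\,|v^\top A^k\bar\xi_{t-k}| .
\end{gather}

Apply (Q1) to $\bar\xi_t\bar\xi_t^\top-\E_{t-1}\bar\xi_t\bar\xi_t^\top$, with $R=4K^2b^2\asymp p$ and $\sigma^2=RKn$. The resulting bound $p(eKn/s)^{s/R}$ is at most $p^{-2}$ for $s=Cp$ when $n\le p^{1-\gamma}$, and for $s=C(n+p\log p)$ otherwise. With $\Lambda=Kn+s$, the event
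\[
\Omega_1=\Omega\cap\Big\{\sum_t\bar\xi_t\bar\xi_t^\top\preceq\Lambda I\Big\}
\]
therefore has probability at least $\PP(\Omega)-p^{-2}$. Choose $L=(\gamma/2)\log p$ in the first case and $L=1$ in the second. In both cases $\Lambda/L+e^LKn\le CV$.

\step2 \emph{Sub-Gaussian increments.} We claim that if $U_t$ is $\cF_{t+1}$-measurable and $|U_t|\le\fw_t|x_t^\top v|$, then
\begin{gather}\label{incr}
\Big\|\one_{\Omega_1}\sum_t(U_t-\E_{t-1}U_t)\Big\|_{\psi_2}\le C\sqrt V\|v\| .
\end{gather}
Split $U_t=\sum_kU_{t,k}$ in proportion to the terms of \eqref{envelope}. For fixed $k$, we then have $|U_{t,k}|\le h_{t-k}$ with $h_t=\theta^k|v^\top A^k\bar\xi_t|$. Write
\[
U_{t,k}-\E_{t-1}U_{t,k}=(U_{t,k}-\E_tU_{t,k})+(\E_tU_{t,k}-\E_{t-1}U_{t,k}).
\]
Proposition \ref{conc} applies to the two sums over $t$, with lags $k+1$ and $k$ respectively. Restricted to $\Omega_1$, each has $\psi_2$ norm at most $C\theta^k\|A^k\|\sqrt V\|v\|$. Summing over $k$ with A1 proves \eqref{incr}.

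\step3 \emph{The deviation condition.} The variables $\fw_t\ell'(\epsilon_t)x_t^\top v$ are linear in $v$ and bounded by $2K\fw_t|x_t^\top v|$. By A2 they have conditional mean zero. By \eqref{incr} and (Q2) with $\mathscr T=\BR$, on $\Omega_1$ and outside an event of probability $2e^{-z^2}$,
\begin{gather}\label{dev}
\cR^*(\nabla\cL_n(\beta^*))\le\lambda/4,
\end{gather}
provided that the constant in the condition on $\lambda$ is large enough.

\step4 \emph{Few observations are discarded.} Put $b'=b/K$. If $\|\xi_{t-j}\|\le b'\theta^j$ for all $0\le j<t$, then A1 gives $\|x_{t-k}\|\le b\theta^k$ for all $k$, so $\fw_t=1$. Let $N_t$ be the number of $j\ge0$ with $\|\xi_t\|>b'\theta^j$. Then
\[
\sum_t\PP_{t-1}(\fw_t=0)\le\sum_t\PP_{t-1}(\|\xi_t\|>b')+\sum_tN_t .
\]
On $\Omega$ we have $\sum_t\E_{t-1}\|\xi_t\|^2/b'^2\le n/(32K^2)$, and this bounds the first sum on the right.

For the second sum, note that $\theta^{N_t}\le1+2\|\xi_t\|^2/b'^2$. The usual product supermartingale then gives $\E[\one_\Omega\theta^{\sum N_t}]\le e^{n/(16K^2)}$. Since $\log\theta\ge1/(2K)$, Markov's inequality shows that $\Omega\cap\{\sum N_t>n/(4K)\}$ has probability at most $e^{-n/(16K^2)}$. On the rest of $\Omega$, we have $\sum_t\PP_{t-1}(\fw_t=0)\le n/(2K)$.

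\step5 \emph{The restricted eigenvalue condition.} Let $\mathscr T$ be the set of unit vectors in $\sC(\beta^*)$. If it is empty, this step is vacuous. Otherwise $\mathscr T\subseteq W\BR$ gives $w(\mathscr T)\le W$ and $W\overline\Phi\ge1$. Put
\[
U_t(v)=\fw_t\one\{|\epsilon_t|\le K\}\min\{1,K^2(x_t^\top v)^2\}.
\]
By A3 and Step 4, $\sum_t\E_{t-1}U_t(v)\ge n/(2K)$ on $\mathscr T$. Also $|U_t(v)-U_t(v')|\le2K\fw_t|x_t^\top(v-v')|$. By \eqref{incr} and (Q2), outside a further event of probability $2e^{-z^2}$,
\[
\inf_{v\in\mathscr T}\sum_tU_t(v)\ge\frac n{2K}-C\sqrt V\,W(1+z\overline\Phi)\ge\frac n{4K}.
\]
The last inequality follows from $\rho\le1$ when the constant in the condition on $\lambda$ is large enough.

If $|\epsilon|\le K$, then $\ell(\epsilon-x)-\ell(\epsilon)+\ell'(\epsilon)x\ge\frac12\min\{|x|,K\}^2$. The left side is nonnegative for every $\epsilon$. Hence, for $v\in\sC(\beta^*)$ with $\|v\|=\rho\le1$,
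\begin{gather}\label{re}
\mathcal T(v):=\cL_n(\beta^*+v)-\cL_n(\beta^*)-\nabla\cL_n(\beta^*)^\top v\ge\frac{\rho^2}{2K^2n}\sum_tU_t(v/\rho)\ge\frac{\rho^2}{8K^3}.
\end{gather}

\step6 \emph{The error bound.} Suppose that $\|\hat\beta-\beta^*\|>\rho$. By convexity, some $v$ with $\|v\|=\rho$ has $\mathcal J(\beta^*+v)\le\mathcal J(\beta^*)+\lambda\rho/8$. Since $\overline\Phi\le2$, we have $\rho/8\le\cR(v)/4$. Together with \eqref{dev}, this gives
\[
0\le\mathcal T(v)\le\lambda\big\{\cR(v)/2+\cR(\beta^*)-\cR(\beta^*+v)\big\}.
\]
Thus $v\in\sC(\beta^*)$ and $\mathcal T(v)\le\frac32\lambda W\rho$. By \eqref{re}, $\rho\le12K^3\lambda W$, which is a contradiction.

\step7 \emph{Computation.} The gradient of $\cL_n$ is $4b^2$-Lipschitz, and $\lambda\rho\ge1/n$. By (Q3), $O(np)$ steps suffice. Each step is a nonexpansive map, so rounding errors accumulate at most linearly. For $n\le p^{1/\gamma}$ their total is $2^{-p}p^{O(1)}$. For the stated rate, take $z=3$, use $\overline\Phi\le2$ to choose $\lambda$, and return $0$ if $\rho>1$. \qed

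\subsection{Proof of Proposition \ref{lower}.}\label{prooflower}

Let $d=p-1$, and identify $\R^d$ with the vectors in $\R^p$ whose last coordinate is zero. We construct a random instance that is admissible with probability $1-o(1)$ and on which the estimator succeeds with probability $o(1)$. Fixing a suitable admissible realization then proves the claim. Adding a random vertex to a convex body is a classical device for oracle lower bounds; see Brieden et al.\ (2001).

\step1 \emph{The process.} We use the standard $q$-wise independent signs (Joffe, 1974). Take a field of characteristic two with at least $d$ and fewer than $2d$ elements, and distinct elements $z_1,\dots,z_d$ of it. For a uniform polynomial $f$ of degree less than $q$, let $s=((-1)^{\operatorname{Tr}f(z_i)})_{i\le d}$. Any $q$ coordinates of $s$ are independent uniform signs. Adding a constant of trace one to $f$ shows that $s$ is symmetric. Its support $\mathcal S$ has at most $(2p)^q$ points.

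Let $\xi_t=(s_t,\epsilon_{t-1})$, where the $s_t$ are copies of $s$, the $\epsilon_t$ are $N(0,1)$, and all are independent. Up to order $q$, the moments of $\xi_t$ are the same as for fully independent signs. This gives the stated covariance and moment bound.

For $\beta^*\in\R^d$ with $\|\beta^*\|\le1$, take $A=e_p\beta^{*\top}$, where $e_1,\dots,e_p$ is the standard basis. Then $A^2=0$ and $y_t=x_{t+1,p}=s_t^\top\beta^*+\epsilon_t$. Conditions A1 and A2 hold. The Paley--Zygmund inequality and symmetry give $\PP_{t-1}(|x_t^\top v|\ge1/2)\ge3/32$ for unit $v$. Since $3/32-K^{-2}\ge1/K$, A3 holds surely. The data are equivalent to $(S,y,\epsilon_0)$, where $S$ is the $n\times d$ matrix with rows $s_t^\top$.

\step2 \emph{The penalty.} Put $N=(2p)^{q+1}$ and $\omega=\lfloor W/20\rfloor$. Let $\alpha$ and $\alpha'$ be the largest powers of two not exceeding $(2\log N)^{-1/2}$ and $\alpha/\sqrt p$ respectively. Draw $\tilde u\sim N(0,I_d/d)$ independently of the innovations, and set $u=[\tilde u]$. Define two norms by their unit balls:
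\[
\mathbb B_{\cR_0}=\operatorname{conv}\big(\{\pm\alpha e_i:i\le p\}\cup\alpha'\mathcal S\big),\qquad
\mathbb B_{\cR_u}=\operatorname{conv}\big(\mathbb B_{\cR_0}\cup\{\pm u/\omega\}\big).
\]
The instance uses the norm $\cR_u$ and the parameter $\beta^*=\delta u$. Here $\delta$ is the largest power of two not exceeding $c_1\min\{1,W\sqrt{p/\log p}/n\}$, and $c_1\le1/2$ is chosen in Step 4.

With probability $1-o(1)$,
\begin{gather}\label{good}
0.9\le\|u\|\le1.1,\qquad \cR_0^*(u)\le1/(8\omega).
\end{gather}
For the second bound, note that $\sqrt d\,\cR_0^*(\tilde u)$ is a maximum of at most $N$ centered Gaussians with variance at most $\alpha^2$. It exceeds $2$ with probability at most $N^{-3}$, while $1/(8\omega)\ge2.5/\sqrt p$.

Under \eqref{good} the complexity is at most $W$. The ball $\mathbb B_{\cR_u}$ has at most $N$ vertices, each of length at most $\alpha$. So its width is at most $\alpha\sqrt{2\log N}\le1$. The error cone is unchanged by rescaling $\beta^*$, so let $\cR_u(u+v)\le\cR_u(u)+\cR_u(v)/2$. Write $u+v=au+k$ with $\cR_u(u+v)=\omega|a|+\cR_0(k)$. Since $\cR_u(u)\le\omega$ and $\cR_u(v)\le\omega|a-1|+\cR_0(k)$, we get $\cR_0(k)\le3\omega|a-1|$. Hence
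\[
\cR_u(v)\le4\omega|a-1|,\qquad 1.1\|v\|\ge|u^\top v|\ge(0.81-3/8)|a-1| .
\]
Therefore $\cR_u(v)\le11\omega\|v\|\le W\|v\|$.

\step3 \emph{The program and a test.} Both unit balls are rational polytopes with polynomially many vertices. By (Q4), there are polynomial size circuits $\Pi_0$ and $\Pi_u$ that compute the three required outputs exactly and then round them down. The estimator receives $\cO(\Pi_u)$. All circuits are padded to the polynomial size required in Step 5, which does not depend on the estimator.

Given the data and a program, consider the following polynomial time test. Run the estimator. Let $v$ be the Euclidean projection of $\hat\beta/\delta$ onto the polytope $\{\cR_0^*\le1/(8\omega)\}$. Accept if the dual norm of $[v]$, as reported by the program, exceeds $1/(4\omega)$.

The test never accepts a program for $\cR_0$. Now suppose that \eqref{good} holds and $\|\hat\beta-\beta^*\|\le\delta/2$. The polytope contains $u$, so $\|v-u\|\le1/2$. Then $\cR_u^*(v)\ge u^\top v/\omega\ge0.36/\omega$, and the test accepts $\cO(\Pi_u)$. It therefore suffices to show that the test accepts $\cO(\Pi_u)$ with probability $o(1)$.

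\step4 \emph{Separate $u$ from the data.} Replacing $y=\delta Su+\epsilon$ by $y=\delta S\tilde u+\epsilon$ changes the joint law by at most $\sqrt n\,p2^{-p}$ in total variation. We make this replacement. Given $S$, we then have $y\sim N(0,M)$ with $M=I+\delta^2SS^\top/d$.

Draw independent $u'\sim N(0,I_d/d)$ and $\epsilon'\sim N(0,I_n)$, independently of the data. By the Gaussian conditioning formula, we may generate $\tilde u$ given the data as
\begin{gather}\label{resample}
\tilde u=u'+\frac\delta dS^\top\chi,\qquad \chi=M^{-1}(y-\delta Su'-\epsilon').
\end{gather}
Given $S$, the vector $\chi$ is $N(0,2M^{-1})$, and $M^{-1}\preceq I$. So $\|\chi\|_1\le2\max\{n,\sqrt p\}$ with probability $1-o(1)$. Each row of $S$ has $\cR_0$ norm at most $1/\alpha'\le C\sqrt{p\log p}$. Also $\delta\max\{n,\sqrt p\}\le c_1W\sqrt{p/\log p}$. For small $c_1$, it follows that with probability $1-o(1)$,
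\begin{gather}\label{close}
\cR_0(\tilde u-u')\le\frac{\delta\|\chi\|_1}{d\alpha'}\le Cc_1W\le\omega/4 .
\end{gather}

Write $u'=m\odot r$, where $m_i=|u'_i|$. The signs $r$ are uniform and independent of $Z=(S,y,\epsilon_0,\epsilon',m)$. By \eqref{resample}, $\tilde u$ is an affine function of $r$ whose coefficients depend only on $Z$. Let $\bar m$ be the least power of two above $2\sqrt{(\log p)/d}$. Call $Z$ \emph{regular} if $\|m\|_\infty\le\bar m$ and if the data and these coefficients are bounded by $p$. This has probability $1-o(1)$.

Round the coefficients to $3p$ binary places, evaluate the affine function at $r$, and apply $[\cdot]$. Call the result $u(r)$. It equals $u$ unless some coordinate of $\tilde u$ lies within $p2^{-3p}$ of a multiple of $2^{-p}$, an event of probability $o(1)$.

\step5 \emph{Remove the hidden vertex.} Fix a regular $Z$. For an input $\sx=(v,\mu)$, define
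\[
F(\sx,r)=\begin{cases}\Pi_{u(r)}(\sx)&\text{if }\cR_0\big(u(r)-[m]\odot r\big)\le\omega/2,\\ \Pi_0(\sx)&\text{otherwise.}\end{cases}
\]
By (Q4), $F$ is a polynomial size circuit. By Step 4, with probability $1-o(1)$ over $(Z,r)$, the circuits $F(\cdot,r)$ and $\Pi_u$ compute the same function. By (C)(i), replacing $\cO(\Pi_u)$ with $\cO(F(\cdot,r))$ changes the acceptance probability by $o(1)$.

We now verify \eqref{differ} with $F_0=\Pi_0$. Let $\mathbb D$ be the unit ball of $\cR_0^*$. From $\sx$ alone, compute three points of $\mathbb D$:
\begin{itemize}
\item a maximizer $\zeta_1$ of $\zeta^\top v$ over $\mathbb D$;
\item $\zeta_2=v/\cR_0^*(v)$, taken to be $0$ if $v=0$;
\item the projection $\zeta_3$ of $v/\mu$ onto $\mathbb D$, so that $\prox_{\mu\cR_0}(v)=v-\mu\zeta_3$.
\end{itemize}
The dual unit ball of $\cR_{u(r)}$ is $\mathbb D\cap\{\zeta:|\zeta^\top u(r)|\le\omega\}$. If it contains all three points, then the two norms have the same value, dual norm and proximal map at $\sx$.

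Hence $F(\sx,r)\ne\Pi_0(\sx)$ forces $|\zeta_i^\top u(r)|>\omega$ for some $i$. By the definition of $F$, this gives $|\zeta_i^\top([m]\odot r)|>\omega/2$. Every $\zeta\in\mathbb D$ has $\|\zeta\|_\infty\le1/\alpha$. So the six vectors $\pm(\alpha/\bar m)\,\zeta_i\odot[m]$ lie in $[-1,1]^d$, and we take them as $Y(\sx)$. Then \eqref{differ} holds with $T$ the largest power of two not exceeding $\alpha\omega/(2\bar m)$. Finally, $T\ge cW\sqrt p/\log p$ and $W\ge p^\gamma$, so $T^2\ge p^\gamma d$.

Given $Z$, the test is a polynomial size circuit that does not involve $r$. By Proposition \ref{hide}, it accepts $\cO(F(\cdot,r))$ and $\cO(\Pi_0)$ with probabilities that differ by $o(1)$, uniformly over regular $Z$. The second probability is zero. This proves the claim with $c=c_1/4$.

\step6 \emph{Estimators that only evaluate the program.} Give such an estimator $\Pi_u$ without obfuscation. As in Step 5, we may replace it with $F(\cdot,r)$. Given $Z$, run the test with $\Pi_0$. Its polynomially many queries do not depend on $r$. By \eqref{differ} and Hoeffding's inequality, $F(\cdot,r)$ answers any one of them differently with probability at most $6e^{-p^\gamma/2}$. So the test again rejects with probability $1-o(1)$, and (C) has not been used. \qed

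\subsection{Proof of Proposition \ref{stat}.}

The estimator is built from pairwise tests, as in Birg\'e (2006). Put $c_0=1/(2048K^6)$, $\sigma^2=2/(c_0n)$ and $\eta=25\sigma W$. Let $\mathcal N$ be a maximal $\eta$-separated subset of $\{\beta:\|\beta\|\le1,\ \Phi_\cR(\sC(\beta))\le W\}$. Fix $\beta_0\in\mathcal N$ with $\|\beta_0-\beta^*\|\le\eta$.

\step1 \emph{The net is small.} Let $\beta\in\mathcal N$ and $\cR^*(e)\le2\sigma$. The vector $v=\prox_{4\sigma\cR}(\beta+e)-\beta$ satisfies
\[
\tfrac12\|v\|^2\le4\sigma\{\cR(v)/2+\cR(\beta)-\cR(\beta+v)\}.
\]
So $v\in\sC(\beta)$ and $\|v\|\le12\sigma W$. The sets $D_\beta=\{x:\|\prox_{4\sigma\cR}(x)-\beta\|\le12\sigma W\}$ are disjoint. Since $\E\cR^*(g)\le1$, the set $D_\beta$ has $N(\beta,\sigma^2I)$ measure at least $1/2$. By the Cauchy--Schwarz inequality, its $N(\beta_0,\sigma^2I)$ measure is at least $\frac14e^{-\|\beta-\beta_0\|^2/\sigma^2}$. Therefore
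\begin{gather}\label{kraft}
\sum_{\beta\in\mathcal N}e^{-\|\beta-\beta_0\|^2/\sigma^2}\le4 .
\end{gather}

\step2 \emph{The tests.} Say that $\beta'$ \emph{beats} $\beta$ if
\[
\sum_t\sign\big(x_t^\top(\beta'-\beta)\big)\,\ell'\big(y_t-x_t^\top(\beta+\beta')/2\big)\ge0 .
\]
The sum is antisymmetric, so of any two points at least one beats the other. Let $\hat\beta\in\mathcal N$ minimize the largest distance to a point of $\mathcal N$ that beats it. If every point that beats $\beta_0$ lies within $\Delta$ of it, then $\|\hat\beta-\beta_0\|\le\Delta$.

Take $\beta=\beta_0$ and $\beta'=\beta_0+v$. The sum is at most $\sum_tU_t+\sum_t|x_t^\top(\beta^*-\beta_0)|$, where $U_t=\sign(x_t^\top v)\,\ell'(\epsilon_t-x_t^\top v/2)$. By A2,
\[
\E_tU_t\le-\PP_t(|\epsilon_t|\le K)\min\{|x_t^\top v|/2,K\}.
\]
Since $\|v\|\le2$, A3 gives $\sum_t\E_{t-1}U_t\le-n\|v\|/(2K^2)$ on $\Omega$. Apply Azuma's inequality to $\sum(U_t-\E_tU_t)$ and to $\sum(\E_tU_t-\E_{t-1}U_t)$. This shows that $\sum_tU_t<-n\|v\|/(4K^2)$ on $\Omega$, except with probability $2e^{-c_0n\|v\|^2}$. By \eqref{kraft}, these probabilities sum over $\beta'\ne\beta_0$ to at most $8e^{-625W^2}$.

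Stop the sequence $\xi_t$ just before $\|\sum_{s\le t}\E_{s-1}\xi_s\xi_s^\top\|$ exceeds $Kn$. This gives $\E[\one_\Omega\sum_t(\xi_t^\top h)^2]\le Kn\|h\|^2$ for every $h$. With A1 and the Cauchy--Schwarz inequality, we obtain
\[
\E\Big[\one_\Omega\sum_t|x_t^\top(\beta^*-\beta_0)|\Big]\le K^{3/2}n\eta .
\]
By Markov's inequality, we may take $\Delta=400K^{7/2}\eta$ with probability at least $0.98-8e^{-625}$. Hence $\|\hat\beta-\beta^*\|\le CW/\sqrt n$. The error is also always at most $2$.

\step3 \emph{The lower bound.} Let $k=\lfloor W^2/64\rfloor$ and $\cR(\beta)=2\sqrt k\|\beta_{\le k}\|+2\sqrt p\|\beta_{>k}\|$. This norm has a polynomial size program, and $w(\BR)\le1$. If $\beta^*$ is supported on the first $k$ coordinates, every $v\in\sC(\beta^*)$ has $\cR(v_{>k})\le3\cR(v_{\le k})$. So the complexity is at most $8\sqrt k\le W$.

For the process in Step 1 of Appendix \ref{prooflower}, the Kullback--Leibler divergence between two such parameters is $n\|\beta-\beta'\|^2/2$. The Varshamov--Gilbert bound and Fano's inequality (Tsybakov, 2009, Chapter 2) give the lower bound $c\min\{1,\sqrt{k/n}\}$. \qed

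\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Banerjee, A., Chen, S., Fazayeli, F. and Sivakumar, V. (2014). Estimation with norm regularization. \emph{NIPS}.

Barak, B., Goldreich, O., Impagliazzo, R., Rudich, S., Sahai, A., Vadhan, S. and Yang, K. (2001). On the (im)possibility of obfuscating programs. \emph{CRYPTO}.

Bartl, D. and Mendelson, S. (2025). Do we really need the Rademacher complexities? arXiv:2502.15118.

Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.} 2.

Bercu, B. and Touati, T. (2019). New insights on concentration inequalities for self-normalized martingales. \emph{Electron. Commun. Probab.} 24.

Berlekamp, E. (1970). Factoring polynomials over large finite fields. \emph{Math. Comp.} 24.

Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42.

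Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}.

Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lov\'asz, L. and Simonovits, M. (2001). Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika} 48.

Chandrasekaran, V., Recht, B., Parrilo, P. and Willsky, A. (2012). The convex geometry of linear inverse problems. \emph{Found. Comput. Math.} 12.

Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. \emph{Electron. J. Probab.} 14.

Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.

Dodis, Y. and Smith, A. (2005). Correcting errors without leaking partial information. \emph{STOC}.

Fu, S., Xu, H., Zhang, Q. and Tao, D. (2026). Restricted eigenvalues beyond Gaussian width: threshold occupancy under heavy tails. arXiv:2609.03504.

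Goldstein, L., Minsker, S. and Wei, X. (2018). Structured signal recovery from non-linear and heavy-tailed measurements. \emph{IEEE Trans. Inform. Theory} 64.

Guruswami, V. and Rudra, A. (2011). Soft decoding, dual BCH codes, and better list-decodable $\varepsilon$-biased codes. \emph{IEEE Trans. Inform. Theory} 57.

Guruswami, V., Umans, C. and Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM} 56.

Halder, S. and Michailidis, G. (2022). Robust estimation of sparse, high dimensional time series with polynomial tails. arXiv:2211.07558.

Jain, A., Lin, H. and Sahai, A. (2021). Indistinguishability obfuscation from well-founded assumptions. \emph{STOC}.

Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. \emph{Ann. Probab.} 2.

Juels, A. and Wattenberg, M. (1999). A fuzzy commitment scheme. \emph{ACM CCS}.

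Kozlov, M., Tarasov, S. and Khachiyan, L. (1980). The polynomial solvability of convex quadratic programming. \emph{USSR Comput. Math. Math. Phys.} 20.

Lecu\'e, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. \emph{J. Eur. Math. Soc.} 19.

Ling, S. (2007). Self-weighted and local quasi-maximum likelihood estimators for ARMA-GARCH/IGARCH models. \emph{J. Econometrics} 140.

Lipton, R. (1994). A new approach to information theory. \emph{STACS}.

Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. \emph{Ann. Statist.} 45.

Melnyk, I. and Banerjee, A. (2016). Estimating structured vector autoregressive models. \emph{ICML}.

Parvaresh, F. and Vardy, A. (2005). Correcting errors beyond the Guruswami--Sudan radius in polynomial time. \emph{FOCS}.

Sahai, A. and Waters, B. (2014). How to use indistinguishability obfuscation: deniable encryption, and more. \emph{STOC}.

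Tropp, J. (2011). Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.} 16.

Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wang, D. and Tsay, R. (2023). Rate-optimal robust estimation of high-dimensional vector autoregressive models. \emph{Ann. Statist.} 51.

Wei, X. (2018). Structured recovery with heavy-tailed measurements: a thresholding procedure and optimal rates. arXiv:1804.05959.

Zhandry, M. (2019). Quantum lightning never strikes the same state twice. \emph{EUROCRYPT}.

Zhao, J. (2026). Small-ball marginals do not control restricted eigenvalues by Euclidean Gaussian width. arXiv:2609.11795.

\endgroup
\end{document}
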